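# A Sixth-Root Law for Structured Set-Point Tracking in Large Noisy LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free tuning of a multivariable proportional-integral (PI) controller is often restricted to a few free entries. We determine the price of such restrictions for linear time-invariant (LTI) controllers of every order. The plants are stable and have $p$ inputs and $p$ outputs, with $p$ large. Their gain, inverse DC gain and time scale are polynomially bounded in $p$. The cost is the stationary variance of the output and of the integrated tracking error.

Suppose that the controller consists of $d\ge2$ tuned scalar filters, wired independently of the plant, possibly at random. We prove that the smallest logarithm of the cost that can be guaranteed for every plant, with probability $0.9$, is $(p^2/d)^{1/6}$ up to a factor $O(\log p)$. With probability at least $0.8$, the same law holds for controllers with $d\ge2p$ freely placed nonzero entries on a random first-order plant, although an unconstrained PI controller has cost exactly $p$ there. On that plant, a sufficiently large polynomial bound on the sensitivity peak changes the exponent to $1/4$, and every tuning method that attains polynomial cost must acquire at least a constant times $p^2/\log^5p$ bits about the plant. The controllers attaining the laws have high order and are not PI controllers.

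## I. Introduction

Set-point tracking asks a controller to bring the outputs of a plant to prescribed constant values and to hold them there despite noise. The standard solution is a two-degree-of-freedom (2DOF) PI controller. For a stable plant, Davison [2] showed that a stabilizing integral gain and the feedforward can both be computed from step experiments.

Kiyota and Sato [1] developed this idea into a model-free design for noisy systems. They estimate the feedforward from step experiments and tune the PI gain by a zeroth-order method. The gain is confined to a set $\Omega$, which may encode its structure. There are two reasons to keep $\Omega$ small. Their sample bound grows with the size of the gain matrix, and a full $p\times p$ gain needs $p^2$ connections between sensors and actuators.

Their analysis concerns stationary points within $\Omega$. It leaves three questions open: (i) how good the best controller in a small $\Omega$ can be, (ii) how much higher-order filters can recover, and (iii) whether a model-free method can learn substantially less about the plant than a model-based one. We answer them in terms of the number $p$ of channels.

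Our contributions are as follows.

- **A lower bound for all controller orders.** Consider a controller with $d$ nonzero entries, or with $d$ tuned filters in a fixed wiring. On a random first-order plant, with high probability, it can have cost $e^L$ and sensitivity peak $e^\mu$, where $L,\mu\ge\log p$, only if $L^2\min\{L,\mu\}\gtrsim p/\sqrt d$. In particular, every decentralized LTI controller has cost at least $\exp(cp^{1/6})$, whatever its order and pairing.
- **A matching construction.** For each polynomially conditioned stable square plant, a random wiring attains this trade-off up to logarithmic factors, with probability $0.9$. The controller has one filter common to all channels and one small fully coupled block.
- **The resulting law.** For $d\ge 2$ tuned filters in the worst case, and for $d\ge2p$ nonzero entries on the random plant, the logarithm of the optimal cost is $(p^2/d)^{1/6}$ up to a factor $O(\log p)$.
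- **A comparison with the model-based method.** On the random plant, any procedure that returns an LTI controller of polynomial cost acquires as many bits as a model contains, up to a polylogarithmic factor.

Section II fixes the cost, and Section III formulates the problems. Section IV states the two bounds and the law. Section V makes the comparison with the model-based method, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $\|\cdot\|_{\mathcal H_2}$ and $\|\cdot\|_\infty$ are the usual system norms. The transpose is $M^\top$ and the conjugate transpose is $M^*$. A *Gaussian matrix* has independent real $N(0,1)$ entries. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. They are absolute in lower bounds. In upper bounds they may depend on the exponent $\alpha$ of Assumption 1. Throughout, $p$ exceeds such a constant.

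## II. Preliminaries

Consider the system
$$\dot x=A_Gx+B_Gu+w,\qquad y=C_Gx+v,$$
where $u,y\in\mathbb R^p$, the matrix $A_G$ is Hurwitz, and $w,v$ are independent white noises with intensities $W,V$. Let $G(s)=C_G(sI-A_G)^{-1}B_G$ and $G_0=G(0)$. A 2DOF LTI controller is
$$u=K(s)e+u_0,\qquad e=y^\star-y,$$
where $K$ is a proper real rational matrix. The PI case is $K(s)=K_P+K_I/s$.

Put $S=(I+GK)^{-1}$ and $T=I-S$. Since $G$ is stable, the loop is internally stable exactly when $KS$ is stable. Define
$$f(K;G)=\|T\|_{\mathcal H_2}^2+\|S/s\|_{\mathcal H_2}^2 \tag{1}$$
for an internally stable loop, and $f=\infty$ otherwise. A finite cost forces $S(0)=0$, which is integral action.

For a PI controller, (1) is the cost of [1] with weights $Q_1=Q_2=I$ and noises $V=I$, $W=0$, without the constant $\operatorname{tr}(Q_1V)$. Other positive definite $Q_1,Q_2,V$ change it by factors determined by their extreme eigenvalues. Process noise can only increase it.

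For $\operatorname{Re}s>0$, the Cauchy–Schwarz inequality applied to the Laplace integral gives
$$\|T(s)\|_{\rm F}^2+\|S(s)/s\|_{\rm F}^2\le \frac{f(K;G)}{2\operatorname{Re}s}. \tag{2}$$
Taking $s=1$ and using $S+T=I$ shows that $f\ge p$ for every plant and controller.

**Definition 1.** Let $L\ge\log p$ and $\mu\in[\log p,\infty]$. A controller is an *$(L,\mu)$-regulator* for $G$ if $f(K;G)\le e^L$ and $\|S\|_\infty\le e^\mu$. We write $\nu=\min\{L,\mu\}$.

The choice $\mu=\infty$ imposes no robustness requirement.

The lower bounds use the following *random plant*. Let $\Xi=(X_1\ \ X_2)$ be a Gaussian $p\times2p$ matrix with square blocks, and set
$$Q=X_1^{-1}X_2,\qquad G_\Xi(s)=\frac{Q}{s+1}. \tag{3}$$
This plant has no finite zeros, no delay and a known time constant. The PI controller $Q^{-1}(1+1/s)$ gives $T=S/s=I/(s+1)$. It therefore has cost $p$ and is optimal among all LTI controllers.

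The event
$$\mathcal E=\{\|\Xi\|\le p,\ \|X_1^{-1}\|\le p^2,\ \|X_2^{-1}\|\le p^2\}$$
has probability at least $1-C/p$. This follows from the standard Gaussian norm bound and the estimate $\mathbb P(\|X_1^{-1}\|\ge x)\le2.35\sqrt p/x$ of [12]. On $\mathcal E$ we have $\|Q^{\pm1}\|\le p^3$.

## III. Problem Formulation

Fix $\alpha\ge3$. The next assumption excludes plants that are hard merely because they are extremely ill conditioned or slow. It does not restrict the plant order.

**Assumption 1.** The quantities $\|G\|_\infty$, $\|G_0^{-1}\|$ and $\|(G-G_0)/s\|_\infty$ are at most $p^\alpha$.

The random plant satisfies Assumption 1 on $\mathcal E$.

### A. Number of Tuned Filters

A *structure* is a linear subspace $\mathcal V\subset\mathbb R^{p\times p}$. A controller has structure $\mathcal V$ if
$$K(s)=\sum_i k_i(s)M_i,$$
where the $M_i$ form a basis of $\mathcal V$ and the $k_i$ are scalar transfer functions of any order. The matrices $M_i$ are the wiring, and the filters $k_i$ are tuned to the plant.

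**Problem 1.** Determine the infimum $L^\star(p,d)$ of the numbers $L$ with the following property. There is a distribution over structures of dimension at most $d$ such that, for each plant satisfying Assumption 1, the sampled structure admits a controller with $f\le e^L$ with probability at least $0.9$.

### B. Number of Links

A *link* is a nonzero entry of $K(s)$. The positions of the links may be chosen with full knowledge of the plant. A decentralized controller has $p$ links, for any pairing of inputs with outputs.

**Problem 2.** Determine the infimum $f_d$ of $f(K;G_\Xi)$ over controllers with at most $d$ links. Determine also the infimum $f_{d,\beta}$ under the additional constraint $\|S\|_\infty\le p^\beta$.

**Remark 1.** Classical decentralized control settles when a stabilizing controller exists [3], [4]. Fisher and Fuller [5] obtain stabilizing diagonal gains by separating time scales, and [6] gives recent sufficient conditions for decentralized integral control. Performance limits are known in terms of the relative gain array [7] and for distributed integral control on lattices [8]. We know of no earlier superpolynomial lower bound that allows arbitrary controller order and free placement of links on polynomially conditioned stable plants.

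**Remark 2.** Some plants need very little structure. The collocated port-Hamiltonian plants in the experiments of [1] satisfy $G_0+G_0^\top\succ0$, so a single small integral gain regulates them. Our lower bounds concern plants without such prior alignment of inputs and outputs.

## IV. Main Results

### A. Lower Bound

The first theorem holds simultaneously for all controllers of the given structures.

**Theorem 1.** Let $1\le d\le p^2$, and fix a family of at most $p^{2d}$ structures, each of dimension at most $d$. There are absolute constants $c,C$ such that, if
$$L^2\min\{L,\mu\}\le \frac{c\,p}{\sqrt d}, \tag{4}$$
then with probability at least $1-C/p$ no controller with a structure in the family is an $(L,\mu)$-regulator for $G_\Xi$.

*Proof:* See Appendix B. ∎

There are at most $p^{2d}$ patterns of $d$ links, so the theorem applies to both problems. It also applies to the PI tuning problem of [1]. If $\Omega$ lies in a fixed subspace of dimension $d$, then $K_P$ and $K_I$ lie in a structure of dimension at most $2d$. On the random plant, even the global minimum over $\Omega$ is then at least $\exp(c(p^2/d)^{1/6})$ with high probability.

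The proof views the graph of $K(s)$ as a holomorphic family of $p$-dimensional subspaces of $\mathbb C^{2p}$. Integral action and roll-off force this family to turn through a right angle within a log-frequency range of length $O(L)$. A certain determinant must then deviate from its typical size by a factor $\exp(cp/L^2)$. With only $d$ free parameters at each frequency, the controller cannot find such a deviation.

**Remark 3.** This argument combines the length–area method [13] with the use of $\log|F|$ to bound the probability that a random analytic function $F$ has no zeros [14]. Determinants of Gaussian matrix-valued analytic functions were studied in [15].

### B. Matching Controller

Let $Q$ be distributed as in (3), and let $B$ be an independent Gaussian $p\times r$ matrix. Both are now drawn independently of the plant. We use the structure
$$\mathcal V_r=\{Q(kI+BFB^\top):k\in\mathbb R,\ F\in\mathbb R^{r\times r}\},$$
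whose dimension is at most $r^2+1$.

The common filter approximates a fractional integrator with a small phase lag, at most $\theta$. Used alone, it leaves about $p\theta^2$ unstable poles per unit of log-frequency. The $r\times r$ block removes them, at a price that is exponential only in about $p\theta^2/r$.

**Algorithm 1** (controller construction)

*Require:* $G_0$, $Q$, $B$, $\theta$, $\alpha$.

1. Set $A=G_0Q$ and $R(\lambda)=(\lambda I+A)^{-1}$.
2. By Lemma 4, find strictly proper real rational matrices $Y,\tilde Y$ such that
$$\Psi=R(I-ABY),\qquad \tilde\Psi=(I-\tilde YB^\top)R \tag{5}$$
have no poles in the sector $|\arg\lambda|\le2\theta$.
3. Set $H=Y(\lambda I+A)\tilde Y$ and $F=H(I-B^\top RABH)^{-1}$.
4. With $\phi$ from Lemma 5 and $\gamma$ from (17), return
$$K(s)=\lambda^{-1}Q\big(I+BF(\lambda)B^\top\big)\Big|_{\lambda=\phi(s/\gamma)}.$$

**Theorem 2.** Let $G$ satisfy Assumption 1. Let $1\le r\le p$ and $1/p\le\theta\le1/4$, and put
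$$t=1+\frac{p\theta^2+\log p}{r}.$$
With probability at least $0.9$ over $(Q,B)$, Algorithm 1 returns an $(L,\mu)$-regulator for $G$ with structure $\mathcal V_r$, where
$$\mu=Ct\log p,\qquad L=C(t+\theta^{-1})\log p. \tag{6}$$

*Proof:* See Appendix C. ∎

**Remark 4.** The constant-phase loop shape goes back to Bode [16], and its rational approximation follows Oustaloup et al. [17]. Stabilizing through one channel after closing the others is the architecture of Corfmat and Morse [4]. Step 3 is the usual combination of a state feedback with an observer. Theorem 2 supplies the quantitative bound for this combination.

**Remark 5.** The algorithm uses the exact DC gain and no other plant data. We make no claim about tuning its filters from noisy samples. The proof also gives $\|S/s\|_\infty\le e^L$. Hence the cost bound persists, with a larger constant, under process noise whose open-loop output variance is at most $p^\alpha$.

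### C. The Law

Balancing $t$ against $\theta^{-1}$ in (6) matches (4). This solves Problems 1 and 2 up to logarithmic factors in the following ranges.

**Theorem 3.**

(a) For $2\le d\le p^2$,
$$c\,(p^2/d)^{1/6}\le L^\star(p,d)\le C\,(p^2/d)^{1/6}\log p.$$

(b) For $2p\le d\le p^2$, with probability at least $0.8$,
$$c\,(p^2/d)^{1/6}\le\log f_d\le C\,(p^2/d)^{1/6}\log p.$$

(c) There is an absolute constant $\beta_0$ such that, for $\beta\ge\beta_0$ and $2p\le d\le p^2$, with probability at least $0.8$,
$$\frac{c\,(p^2/d)^{1/4}}{\sqrt{\beta\log p}}\le\log f_{d,\beta}\le C\,(p^2/d)^{1/4}\log p.$$

The lower bounds in (b) and (c) hold for every $1\le d\le p^2$, with probability at least $1-C/p$.

*Proof:* See Appendix D. ∎

Thus polynomial cost on the random plant requires at least a constant times $p^2/\log^6p$ links. With $2p$ links, the optimal cost is $\exp(p^{1/6+o(1)})$.

## V. Comparison With the Model-Based Method

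A model-based design for the random plant is simple. Round the entries of $Q$ to multiples of $p^{-5}$, call the result $\hat Q$, and use the PI controller $\hat Q^{-1}(1+1/s)$.

On $\mathcal E$, this model has $O(p^2\log p)$ bits, and $M=Q\hat Q^{-1}$ satisfies $\|M-I\|\le1/2$. We have $S/s=(sI+M)^{-1}$, $T=M(sI+M)^{-1}$ and $\|e^{-M\tau}\|\le e^{-\tau/2}$. Hence the cost is at most $4p$.

The next theorem shows that a model-free method cannot manage with much less information, even if it accepts any polynomial loss in cost.

**Theorem 4.** Suppose $L^2\nu\le cp$. Let $\hat K$ be a random LTI controller, jointly distributed with $G_\Xi$, that is an $(L,\mu)$-regulator for $G_\Xi$ with probability at least $1/2$. Then the mutual information satisfies
$$I(G_\Xi;\hat K)\ge\frac{c\,p^2}{L^4\nu}\ge\frac{c\,p^2}{L^5}.$$

*Proof:* See Appendix E. ∎

No assumption is made on the experiments or on the order or structure of $\hat K$. Suppose, for example, that a method reads $N$ cost values or output samples, each with $O(\log p)$ bits, and attains polynomial cost. Then $N$ is at least a constant times $p^2/\log^6p$. For comparison, the step experiments of [1] and [2] read $p(p+1)$ numbers.

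**Remark 6.** Theorem 4 also bounds the size of any list of controllers from which one can be selected for each plant. Such lists appear as unmixing sets of static gains [9], in switching adaptive control [10], and as suboptimal covers for linear-quadratic problems [11]. Here the members of the list may have arbitrary order. Time-varying and nonlinear controllers are not covered, since they can probe the plant during operation.

## VI. Conclusion

We have determined, up to a logarithmic factor in the exponent, the cost of set-point tracking with $d\ge2$ tuned filters on polynomially conditioned stable plants, and with $d\ge2p$ links on a random first-order plant. The logarithm of the cost scales as $(p^2/d)^{1/6}$. A polynomial sensitivity constraint changes the law for links to $(p^2/d)^{1/4}$. The results are asymptotic in $p$, and the constants have not been optimized.

Two exponents remain open. For exactly diagonal controllers, Theorem 1 and the case $r=1$ of Appendix D place the logarithm of the optimal cost between $cp^{1/6}$ and $Cp^{1/3}\log p$. We also do not claim that the power of $L$ in Theorem 4 is optimal.

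## Appendix

### A. A Determinant Estimate

For an orthogonal projector $\Pi$ of rank $p$ on $\mathbb C^{2p}$, define
$$\ell(\Pi)=\tfrac12\log\frac{\det(\Xi\Pi\Xi^\top)}{p!}.$$
If the columns of $\Gamma$ form a basis of the range of $\Pi$, then
$$\ell(\Pi)=\log|\det\Xi\Gamma|-\tfrac12\log\det\Gamma^*\Gamma-\tfrac12\log p!. \tag{7}$$
The next lemma is uniform over complex $\Pi$, although $\Xi$ is real.

**Lemma 1.** Fix $\Pi$.

(a) $\mathbb E\,e^{|\ell(\Pi)|/2}\le p^C$.

(b) If $\nu\ge\log p$ and $\delta\ge200\nu$, then the event
$$\mathcal B(\Pi)=\{\Xi\Pi\Xi^\top\succeq e^{-16\nu}I,\ \ |\ell(\Pi)|\ge\delta/2\}$$
has probability at most $2e^{-\delta^2/(800\nu)}$.

*Proof:* Write $\Pi=UU^*$ with $U^*U=I$. Let $D_j$ be the squared distance from row $p-j+1$ of $\Xi U$ to the span of the earlier rows. Then
$$e^{2\ell}=\prod_{j=1}^p\frac{D_j}{j}.$$

Condition on the earlier rows of $\Xi$. Then $D_j=\xi^\top(\operatorname{Re}P)\xi$, where $\xi$ is a real Gaussian vector and $P$ is a complex orthogonal projector of rank $j$. In particular $D_j>0$ almost surely, which justifies the rank by induction.

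The eigenvalues of $\operatorname{Re}P$ lie in $[0,1]$ and sum to $j$. They therefore form a convex combination of zero-one vectors with $j$ ones. By Jensen's inequality, the conditional mean of any convex function of $D_j$ is at most the corresponding mean for $\chi_j^2$.

For an integer $k\ge1$,
$$\mathbb E(\chi_j^2/j)^k=\prod_{i=0}^{k-1}\Big(1+\frac{2i}j\Big)\le e^{k^2/j},$$
$$\mathbb E(\chi_j^2/j)^{-k}=\prod_{i=1}^{k}\Big(1-\frac{2i}j\Big)^{-1}\le e^{4k^2/j}\qquad(j\ge4k).$$
Also $\mathbb E(\chi_j^2/j)^{-1/4}\le e^{C/j}$ for every $j\ge1$. For $j\ge4$ this follows from the case $k=1$, and for $j\le3$ the moment is finite. Thus $\mathbb Ee^{-\ell/2}\le p^C$. Since $\mathbb Ee^{2\ell}=1$, part (a) follows.

For (b), take $k=\lfloor\delta/(200\nu)\rfloor$, so that $k\ge\delta/(400\nu)$. Note that $\sum_{j\le p}1/j\le2\nu$. Markov's inequality gives
$$\mathbb P(2\ell\ge\delta)\le e^{2k^2\nu-k\delta}\le e^{-k\delta/2}.$$

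If $\Xi\Pi\Xi^\top\succeq e^{-16\nu}I$, then every $D_j\ge e^{-16\nu}$. The factors with $j<4k$ then have product at least $e^{-68k\nu}\ge e^{-0.34\delta}$. So $2\ell\le-\delta$ forces the remaining factors to have product at most $e^{-0.66\delta}$. This has probability at most
$$e^{8k^2\nu-0.66k\delta}\le e^{-k\delta/2}.$$
Adding the two bounds proves (b). ∎

### B. Proof of Theorem 1

For $Z\in\mathbb C^{p\times p}$, let
$$\Pi[Z]=\begin{pmatrix}I\\Z\end{pmatrix}(I+Z^*Z)^{-1}\begin{pmatrix}I&Z^*\end{pmatrix}.$$
On the rectangle $\mathcal R=\{\zeta=x+iy:|x|\le13L,\ |y|\le1\}$, define
$$\Pi_K(\zeta)=\Pi\big[K(s)/(s+1)\big],\qquad s=e^\zeta,$$
omitting the finitely many poles of $K$. This projector does not depend on the plant.

**Lemma 2.** There is an absolute constant $c_1>0$ with the following property. Put $\delta=c_1p/L^2$. If $\mathcal E$ holds and $K$ is an $(L,\mu)$-regulator for $G_\Xi$, then
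$$\Xi\Pi_K(\zeta)\Xi^\top\succeq e^{-14\nu}I,\qquad|\ell(\Pi_K(\zeta))|\ge\delta \tag{8}$$
on a subset of $\mathcal R$ of relative area at least $\delta/(8p\nu)$.

*Proof:* Set
$$\Gamma(\zeta)=\begin{pmatrix}S(s)\\Q^{-1}T(s)\end{pmatrix}.$$
This matrix is holomorphic near $\mathcal R$ and satisfies $\Xi\Gamma=X_1$, so it has full column rank. Since $Q^{-1}T=KS/(s+1)$, the projector $\Pi$ onto its range is a smooth extension of $\Pi_K$.

*Size of the determinant.* On $\mathcal R$ we have $2\operatorname{Re}s\ge|s|$, so (2) gives
$$\|S(s)\|^2\le e^L|s|,\qquad\|T(s)\|^2\le e^L/|s|. \tag{9}$$
Together with $S+T=I$ and $\|S\|_\infty\le e^\mu$, this yields $\|S\|,\|T\|\le2e^\nu$ on $\mathcal R$. For $U=\Gamma(\Gamma^*\Gamma)^{-1/2}$ we obtain
$$\|(\Xi U)^{-1}\|\le\|\Gamma\|\,\|X_1^{-1}\|\le4p^5e^\nu\le e^{7\nu}.$$
Hence the first inequality in (8) holds throughout $\mathcal R$. Since $\|\Xi\|\le p$, we also have $|\ell|\le8p\nu$ there.

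*Distance travelled.* At $x=12L$, (9) gives $\|T\|\le p^{-5}$. Thus $\Pi=\Pi[Z]$ with $Z=Q^{-1}TS^{-1}$ and $\|Z\|\le2p^{-2}$. Consequently
$$\|\Pi-\operatorname{diag}(I,0)\|_{\rm F}\le\sqrt2\|Z\|_{\rm F}\le2p^{-2}\sqrt{2p}.$$
At $x=-12L$, the same argument with $ST^{-1}Q$ places $\Pi$ equally close to $\operatorname{diag}(0,I)$. For each $y$, the two end projectors are therefore at Frobenius distance at least $\sqrt p$. By Cauchy–Schwarz,
$$\int_{-12L}^{12L}\|\partial_x\Pi\|_{\rm F}^2\,dx\ge\frac p{24L}. \tag{10}$$

*Laplacian.* Let $\Lambda=(I-\Pi)\Gamma'(\Gamma^*\Gamma)^{-1}\Gamma^*$. Differentiation gives
$$\partial_x\Pi=\Lambda+\Lambda^*,\qquad\partial_\zeta\partial_{\bar\zeta}\log\det\Gamma^*\Gamma=\|\Lambda\|_{\rm F}^2.$$
Since $\Lambda^2=0$ and $\det\Xi\Gamma$ is constant, (7) implies
$$\Delta\ell=-2\|\Lambda\|_{\rm F}^2=-\|\partial_x\Pi\|_{\rm F}^2.$$

Choose a smooth $\varphi\ge0$, supported inside $\mathcal R$, that equals $1$ on $\{|x|\le12L,\ |y|\le1/2\}$ and has $|\Delta\varphi|\le C$. Integration by parts and (10) give
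$$\frac p{24L}\le-\int\varphi\,\Delta\ell=-\int\ell\,\Delta\varphi\le C\int_{\mathcal R}|\ell|.$$
The area of $\mathcal R$ is $52L$. So the mean of $|\ell|$ is at least $2\delta$ for a suitable $c_1$. The bound $|\ell|\le8p\nu$ now proves the claim. ∎

*Proof of Theorem 1:* We cover the possible values of $\Pi_K$ by a finite set. Only values are covered, so the order of $K$ plays no role.

We use the bound of Warren [20], in the form that includes zero signs [21]. If $m\ge n$, then $m$ real polynomials of degree at most $D$ in $n$ variables realize at most $(8eDm/n)^n$ sign patterns in $\{-,0,+\}^m$.

Fix a structure $\mathcal V$, and let $Z$ range over its complex span, parametrized by $2d$ real variables. The $8p^2$ real coordinates of $\Pi[Z]$ lie in $[-1,1]$. Each is a ratio of polynomials of degree at most $2p$, with positive denominator $\det(I+Z^*Z)$.

Compare every coordinate with every multiple of $\epsilon=e^{-20\nu}/(3p)$ in $[-1,1]$. By the sign-pattern bound, these comparisons have at most $e^{Cd\nu}$ outcomes. Two projectors with the same outcome are at distance at most $e^{-20\nu}$. Choose one projector for each outcome and each structure in the family. This gives a deterministic set $\mathcal P$ of size at most $e^{Cd\nu}$.

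Suppose that $\mathcal E$ holds and that some admissible $K$ is a regulator. Lemma 2 provides a value $\Pi$ satisfying (8). Take $\Pi'\in\mathcal P$ within $e^{-20\nu}$ of it. Then
$$\|\Xi(\Pi-\Pi')\Xi^\top\|\le p^{-4}e^{-14\nu}.$$
Each eigenvalue of $\Xi\Pi\Xi^\top$ thus changes by a relative amount of at most $p^{-4}$, and $\ell$ changes by less than $1$.

For small $c$, condition (4) makes $\delta/(\nu\sqrt d)$ larger than any prescribed constant. In particular $\delta\ge200\nu$, and $\mathcal B(\Pi')$ occurs. By Lemma 1(b), the probability that an admissible regulator exists is at most
$$\mathbb P(\mathcal E^c)+2\exp\Big(Cd\nu-\frac{\delta^2}{800\nu}\Big)\le\frac Cp.\qquad∎$$

### C. Proof of Theorem 2

We need three lemmas. The first counts the modes that must be removed, the second solves the interpolation problem that removes them, and the third constructs the common filter.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $-A$, and put $\rho=p^{\alpha+3}$. Call $j$ a *node* if $|\arg\lambda_j|\le2\theta$. For $k\in\mathbb Z$, define
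$$\mathcal C_k=\{\text{nodes }j:\ k\theta\le\log|\lambda_j|<(k+1)\theta\},$$
$$\mathcal N_k=\{\text{nodes }j:\ \big|\log|\lambda_j|-k\theta\big|\le4\theta\}.$$
The sets $\mathcal C_k$ partition the nodes. Finally, let
$$\mathcal D(\sigma)=\{|\arg\lambda|\le\sigma\}\cup\{|\lambda|\le\rho^{-2}\}\cup\{|\lambda|\ge\rho^2\}.$$

**Lemma 3.** With probability at least $0.95$ over $Q$, the following hold.

(i) $\|A^{\pm1}\|\le\rho$.

(ii) $-A=J\operatorname{diag}(\lambda_j)J^{-1}$ with $\|J^{\pm1}\|\le p^C$, and $|\lambda_i-\lambda_j|\ge p^{-C}$ for $i\ne j$.

(iii) $|\mathcal N_k|\le C(p\theta^2+\log p)$ for every $k$.

*Proof:* Part (i) holds on $\mathcal E$.

For (ii), we use the following consequence of the main results of Banks et al. [22]. Let $M$ be a real $p\times p$ matrix with $\|M\|\le1$, let $X$ be Gaussian, and let $0<\eta<1$. With probability at least $0.98$, the matrix $M+\eta X/\sqrt p$ has an eigenvector matrix of condition number at most $C(p/\eta)^C$ and has all eigenvalue gaps at least $(\eta/p)^C/C$.

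Condition on $X_1$, with $\|X_1\|\le p$ and $\|X_1^{-1}\|\le p^2$. Then $A=PX_2$, where the singular values of $P=G_0X_1^{-1}$ lie between $\eta_0=p^{-\alpha-1}$ and $p^{\alpha+2}$. Thus $A$ has the law of
$$(PP^\top-\eta_0^2I)^{1/2}X'+\eta_0X,$$
with $X,X'$ independent Gaussian matrices. The first term has norm at most $\rho$ with probability $1-o(1)$. Condition on it, divide by $\rho$, and apply the quoted result.

For (iii), put $\lambda=e^\zeta$ and $\Gamma(\zeta)=\binom{\lambda I}{G_0}$. Then
$$\det\Xi\Gamma=\det X_1\,\det(\lambda I+A).$$
If $\sigma_i$ are the singular values of $G_0$, then
$$\psi:=\tfrac12\log\det\Gamma^*\Gamma=\tfrac12\sum_i\log(e^{2x}+\sigma_i^2),\qquad0\le\Delta\psi\le p/2.$$

The set $\mathcal N_k$ corresponds to an $8\theta\times4\theta$ rectangle in the $\zeta$-plane. Take a smooth cutoff $0\le\varphi\le1$ that equals $1$ there, is supported in the concentric doubled rectangle, and has $|\Delta\varphi|\le C\theta^{-2}$. The distribution $\Delta\log|\det\Xi\Gamma|$ is $2\pi$ times the counting measure of the zeros. Hence (7) gives
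$$2\pi|\mathcal N_k|\le\int\varphi\,\Delta\psi+\int\ell\,\Delta\varphi\le Cp\theta^2+C\bar\ell_k,$$
where $\bar\ell_k$ is the mean of $|\ell|$ over the doubled rectangle.

Jensen's inequality and Lemma 1(a) give $\mathbb Ee^{\bar\ell_k/2}\le p^C$. So $\bar\ell_k\le C\log p$ except with probability $p^{-3}$. Under (i), at most $p^2$ fixed values of $k$ matter, and a union bound finishes the proof. ∎

From now on, fix a $Q$ satisfying Lemma 3. Step 1 of the next proof adapts the division into sparse and spread vectors used for random block Krylov matrices in [18], [19].

**Lemma 4.** Let $g_1,\dots,g_p$ be the columns of $J$ or of $J^{-\top}$. With probability at least $1-C/p$ over $B$, the following holds. For all complex data with $|\eta_j|\le1$, there is a $\mathbb C^r$-valued rational function $\Upsilon$ such that
$$g_j^\top B\,\Upsilon(\lambda_j)=\eta_j\quad\text{for every node }j,$$
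$$\|\Upsilon(\lambda)\|\le\frac{p^{Ct}}{1+|\lambda|}\quad\text{on }\mathcal D(3\theta).$$

*Proof:* We may assume that there is a node. Put $m=\lceil8\max_k|\mathcal N_k|/r\rceil$, so that $m\le Ct$ and $m\le8p$. With $x_k=e^{k\theta}$, define
$$\omega_k(\lambda)=\frac{\lambda-x_k}{\lambda+x_k},\qquad h_k(\lambda)=\frac{(\lambda+x_k)^2}{4x_k\lambda}.$$
We use only those $k$ for which $\mathcal C_k$ is nonempty. There are at most $p$ of them.

The real or the imaginary part of each $g_j$ has norm at least $p^{-C}$. Hence, except with probability $C/p$,
$$\|B\|\le p^C,\qquad\min_j\|B^\top g_j\|\ge p^{-C}. \tag{11}$$

*Step 1: local interpolation.* Fix $k$ and put $n=|\mathcal N_k|$. Let $\mathcal T$ map the coefficients of a $\mathbb C^r$-valued polynomial $q$ of degree less than $m$ to the values
$$g_j^\top B\,q(\omega_k(\lambda_j)),\qquad j\in\mathcal N_k.$$
We show that $\mathcal T$ has a right inverse of norm at most $p^{Cm}$.

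Its transpose is $\mathcal T^\top\xi=B^\top M_\xi$, where
$$M_\xi=\mathsf G\operatorname{diag}(\xi)\,\mathsf V.$$
Here $\mathsf G$ has the columns $g_j$, $j\in\mathcal N_k$, and $\mathsf V$ is the $n\times m$ Vandermonde matrix of the points $\omega_k(\lambda_j)$. These points lie in the unit disc and are $p^{-C}$ apart. By Lagrange interpolation, any set of at most $m$ rows of $\mathsf V$ has least singular value at least $\sigma=p^{-Cm}$. Under (11), $\|\mathcal T\|\le p^C$.

Let $\epsilon=\sigma p^{-C_2}$ with $C_2$ large. Call a unit vector $\xi\in\mathbb C^n$ *spread* if at least $m$ of its entries have modulus at least $\epsilon$.

If $\xi$ is not spread, write $\xi=\xi'+\xi''$, where $\xi'$ has fewer than $m$ nonzero entries and $\|\xi''\|\le\epsilon\sqrt p\le1/2$. Then
$$\|\mathcal T^\top\xi\|_{\rm F}\ge\frac\sigma2\min_j\|B^\top g_j\|-p^C\epsilon\ge\epsilon.$$

If $\xi$ is spread, then $M_\xi$ has $m$ singular values that are at least $b=p^{-C}\epsilon\sigma$. Since $\operatorname{Re}(M_\xi M_\xi^*)\succeq M_\xi M_\xi^*/2$, the variable $\|B^\top M_\xi\|_{\rm F}^2$ stochastically dominates $(b^2/2)\chi^2_{mr}$. For every $\tau>0$, therefore,
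$$\mathbb P\big(\|\mathcal T^\top\xi\|_{\rm F}\le2\tau\big)\le(3\tau/b)^{mr}.$$

The spread vectors have a $\tau p^{-C}$-net, itself consisting of spread vectors, of size at most $(3p^C/\tau)^{2n}$. Recall that $2n\le mr/4$, and take $\tau=b^2p^{-C_3}$ with $C_3$ large. The union bound over the net is then at most
$$\Big[(3p^C/\tau)^{1/4}\,\frac{3\tau}b\Big]^{mr}\le p^{-2}.$$
Outside this event and under (11), $\|\mathcal T^\top\xi\|_{\rm F}\ge\tau\ge p^{-Cm}$ for all unit $\xi$. This gives the right inverse. It exists for all relevant $k$, except with probability $C/p$.

*Step 2: gluing.* For $\lambda=x_ke^{u+iv}$ we have $|h_k(\lambda)|=(\cosh u+\cos v)/2$. Since $\theta\le1/4$, it follows that
$$\begin{aligned}|h_k(\lambda_j)|&\le e^{\theta^2/4}&&\text{for }j\in\mathcal C_k,\\ |h_k(\lambda_j)|&\ge1+3\theta^2\ge e^{2\theta^2}&&\text{for nodes }j\notin\mathcal N_k,\\ |h_k(\lambda)|&\ge e^{-3\theta^2}&&\text{on }\mathcal D(3\theta).\end{aligned} \tag{12}$$
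Moreover, $|\omega_k|\le2$ on $\mathcal D(3\theta)$, and $|h_k(\lambda)|\ge|\lambda|/(16x_k)$ when $|\lambda|\ge2x_k$.

Let $N=\lceil C_4m\theta^{-2}\log p\rceil$. Using the right inverse from Step 1, choose $q_k$, linearly in the data, so that
$$g_j^\top B\,q_k(\omega_k(\lambda_j))=\begin{cases}h_k(\lambda_j)^N\eta_j,&j\in\mathcal C_k,\\0,&j\in\mathcal N_k\setminus\mathcal C_k.\end{cases}$$
Set $\Upsilon_\eta=\sum_kh_k^{-N}\,q_k\circ\omega_k$. At a node $j$, an error arises only from the terms with $j\notin\mathcal N_k$. By (12),
$$|g_j^\top B\,\Upsilon_\eta(\lambda_j)-\eta_j|\le p^{Cm}e^{-7N\theta^2/4}\max_i|\eta_i|\le\tfrac12\max_i|\eta_i|$$
for large $C_4$.

By a Neumann series, the linear map from data to attained values has an inverse of norm at most $2$ in the maximum norm. Applying the construction to the corrected data gives exact interpolation. The size bound follows from (12), the two estimates after it, and $e^{4N\theta^2}\le p^{Ct}$. ∎

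**Lemma 5.** There are an integer $n\le C\theta^{-1}\log p$ and a real rational function $\phi$ such that, for $\operatorname{Re}s\ge0$,
$$\phi(s)\in\mathcal D(\theta),\qquad e^{-Cn}|s|\le|\phi(s)|\le e^{Cn}|s|. \tag{13}$$

*Proof:* Let $\vartheta=c\theta$ with $c$ small, and let $n=\lceil3\vartheta^{-1}\log\rho\rceil$. Define
$$\phi(s)=\frac{s(1+e^{-n}s)}{s+e^{-n}}\,\varpi(s),\qquad\varpi(s)=\prod_{k=-n}^n\frac{e^\vartheta s+e^{k-\vartheta}}{s+e^k}.$$
The logarithm of the $k$th factor of $\varpi$ is
$$\int_0^\vartheta\frac{se^{2x-k}-1}{se^{2x-k}+1}\,dx.$$
For nonzero $s$ with $\operatorname{Re}s\ge0$, the integrand differs from $\operatorname{sign}(\log|s|-k)$ by at most $Ce^{-|\log|s|-k|}$. Summing over $k$ gives
$$\log\varpi(s)=2\vartheta\,[\log|s|]_n+O(\vartheta),$$
where $[\cdot]_n$ denotes truncation to $[-n,n]$. The complex error term is uniform in $s$ and $n$.

If $|\log|s||\le n/2$, the prefactor in $\phi$ is $1+O(e^{-n/2})=1+O(\vartheta)$. Hence $|\arg\phi|\le\theta$. If $|s|\le e^{-n/2}$, then $|\phi|\le Ce^{-\vartheta n}\le\rho^{-2}$. If $|s|\ge e^{n/2}$, then $|\phi|\ge ce^{\vartheta n}\ge\rho^2$.

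The remaining bounds follow because $|1+e^{-n}s|/|s+e^{-n}|$ lies in $[e^{-n},e^n]$. ∎

*Proof of Theorem 2:* Lemma 3 and both cases of Lemma 4 hold together with probability at least $0.9$.

*Removing the poles.* Let $a_j$ be the columns of $J$ and $b_j^\top$ the rows of $J^{-1}$. Then (5) reads
$$\Psi=\sum_ja_j\,\frac{b_j^\top+\lambda_jb_j^\top BY}{\lambda-\lambda_j},\qquad\tilde\Psi=\sum_j\frac{a_j-\tilde YB^\top a_j}{\lambda-\lambda_j}\,b_j^\top.$$
Apply Lemma 4 to each column of $Y$ and each row of $\tilde Y$, so that the $j$th numerators vanish at $\lambda_j$ for every node $j$. The required data have size at most $p^C$.

For a node, the disc of radius $\theta/(2\rho)$ about $\lambda_j$ lies in $\mathcal D(3\theta)$. The maximum principle bounds the $j$th quotients on that disc. Every other eigenvalue is at distance at least $\theta/(2\rho)$ from $\mathcal D(\theta)$. Therefore
$$\|Y\|,\ \|\tilde Y\|,\ \|\Psi\|,\ \|\tilde\Psi\|\le\frac{p^{Ct}}{1+|\lambda|}\quad\text{on }\mathcal D(\theta). \tag{14}$$
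Replace $Y(\lambda)$ by $\frac12\big(Y(\lambda)+\overline{Y(\bar\lambda)}\big)$, and treat the other three matrices in the same way. This preserves (5) and (14) and makes all coefficients real.

*The static loop.* The matrix $H$ in Algorithm 1 is strictly proper, so $F$ is well defined and strictly proper. Direct multiplication gives
$$\Phi:=(\lambda I+A+ABFB^\top)^{-1}=R-RABHB^\top R.$$
Using $RABY=R-\Psi$ and $\tilde YB^\top R=R-\tilde\Psi$, we obtain a second expression,
$$\Phi=\Psi+\tilde\Psi-\Psi(\lambda I+A)\tilde\Psi.$$
The second expression bounds $\Phi$. The first bounds $I-\lambda\Phi$ for $|\lambda|\ge\rho^2$. Together they give
$$\|\Phi\|,\ \|I-\lambda\Phi\|\le\frac{p^{Ct}}{1+|\lambda|}\quad\text{on }\mathcal D(\theta). \tag{15}$$

The returned controller is real rational and strictly proper, and it has structure $\mathcal V_r$. It satisfies
$$S_0:=(I+G_0K)^{-1}=\lambda\Phi(\lambda)\big|_{\lambda=\phi(s/\gamma)}.$$
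Put $T_0=I-S_0$. By (13) and (15), there is $M=p^{Ct}e^{Cn}$, independent of $\gamma$, such that on the closed right half-plane
$$\|S_0\|\le p^{Ct},\qquad\Big\|\frac{\gamma S_0}{s}\Big\|,\ \|T_0\|\le\frac{M}{1+|s|/\gamma}. \tag{16}$$

*The plant dynamics.* Choose
$$\gamma=\frac1{2p^{2\alpha}M}. \tag{17}$$
By Assumption 1 and (16), the stable matrix $E=(G-G_0)G_0^{-1}T_0$ has $\|E\|_\infty\le1/2$. Since $KS_0=G_0^{-1}T_0$, we have $(I+GK)S_0=I+E$. Hence
$$S=S_0(I+E)^{-1},\qquad KS=G_0^{-1}T_0(I+E)^{-1},\qquad T=GKS.$$
Thus $KS$ is stable and $\|S\|_\infty\le2p^{Ct}$. By (16), both $f(K;G)$ and $\|S/s\|_\infty$ are at most $(pM)^C$. This is (6). ∎

### D. Proof of Theorem 3

*Lower bounds.* Since $f\ge p$, there is nothing to prove when the claimed bound is below $\log p$.

For (b), apply Theorem 1 to all patterns of $d$ links, with $\mu=\infty$ and $L=c(p^2/d)^{1/6}$. For (c), take $\mu=\beta\log p$ and $L=c(p^2/d)^{1/4}\mu^{-1/2}$.

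For (a), suppose that a distribution over structures attains $L=c(p^2/d)^{1/6}$. Draw $G_\Xi$ independently of the structure. Success then has probability at least $0.9\,\mathbb P(\mathcal E)$. Conditioning on the structure and applying Theorem 1 bounds the same probability by $C/p$, a contradiction.

*Upper bounds.* For (a), take $r=\lfloor\sqrt{d-1}\rfloor\ge\sqrt d/2$ and $\theta=\frac14(r/p)^{1/3}$. Then $t+\theta^{-1}\le C(p/r)^{1/3}$, and Theorem 2 gives the claim.

For (b) and (c), apply Theorem 2, with $\alpha=3$, to the plant $I/(s+1)$. Move the factor $Q$ from the controller into the plant. The plant becomes $G_\Xi$, while $S$, $T$ and internal stability are unchanged.

Choose an orthogonal matrix $O$, depending only on $B$, that maps the range of $B$ onto the first $r$ coordinates. Conjugation by $O$ preserves the cost and the sensitivity peak, and $OQO^\top$ has the law of $Q$. The conjugated controller consists of one $r\times r$ block and $p-r$ diagonal entries. Thus, with probability at least $0.9$, the random plant has a regulator satisfying (6) with at most $p+r^2-r$ links.

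Take $r=\lfloor\sqrt{d/2}\rfloor$, which gives at most $d$ links. The choice $\theta=\frac14(r/p)^{1/3}$ proves (b). For (c), take $\theta=\frac14(r/p)^{1/2}$. Since $r\ge\log p$, we have $t\le3$. Hence $\mu\le\beta_0\log p$ and $L\le C(p/r)^{1/2}\log p$. ∎

### E. Proof of Theorem 4

Let $\delta=c_1p/L^2$. For small $c$, the hypothesis gives $\delta\ge200\nu$.

Fix a controller $K$. If $\mathcal E$ holds and $K$ is a regulator, then by Lemma 2 the event $\mathcal B(\Pi_K(\zeta))$ occurs on at least a fraction $1/p$ of $\mathcal R$. The projectors $\Pi_K(\zeta)$ are deterministic. Fubini's theorem, Markov's inequality and Lemma 1(b) therefore give
$$\mathbb P(\mathcal E\text{ holds and }K\text{ is a regulator})\le2p\,e^{-\delta^2/(800\nu)}\le e^{-\delta^2/(1600\nu)}. \tag{18}$$

We may couple $\hat K$ and $\Xi$ so that they are conditionally independent given $G_\Xi$. Then $I(G_\Xi;\hat K)=I(\Xi;\hat K)$.

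Consider the event that $\mathcal E$ holds and $\hat K$ is a regulator. Its probability is at least $1/3$ under the joint law. Under the product of the marginals, it is bounded by (18). The data-processing inequality for relative entropy gives
$$I(\Xi;\hat K)\ge\frac13\cdot\frac{\delta^2}{1600\nu}-\log2\ge\frac{c\,p^2}{L^4\nu}.\qquad∎$$
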